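# Graph-Guided Fused Regularization as Laplacian Smoothing: A Sharp Equivalence and Exact Risk for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-guided group fused lasso (GGFL) estimates a spatiotemporal coefficient matrix by penalizing Euclidean norms of temporal and spatial differences. We show that, apart from at most one degree of freedom per norm, it is a Laplacian estimator on a graph with nonrandom weights. If the penalty has $M$ norms, the squared distance between the two fits is stochastically dominated by $\sigma^2\chi^2_M$. This bound is sharp, and it holds for every design, signal, graph, tuning and number of tasks. A second bound counts only the norms active at the solution, at a logarithmic cost. The main tool is a finite-sample Wilks inequality for convex penalized least squares, which we derive from Gromov's waist theorem. We obtain explicit formulas for the risk, the law of the fit and the law of the test residual, without a distributional model for the predictors. For denoising on the space-time lattice, we determine exactly which tuning parameters give consistency, and we find the rate and leading constant of the risk at a moving front.

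## 1 Introduction

Suppose that responses for $m$ tasks follow

$$y_k^{(r)}=\langle X_k,\Theta^{(r)}\rangle+\varepsilon_k^{(r)},\qquad k\in[n],\ r\in[m],$$

where $X_k,\Theta^{(r)}\in\mathbb R^{t\times s}$ are indexed by $t$ time lags and $s$ locations. Lin, Zeng and Zhang [1] proposed GGFL and its multi-task version MultiGGFL for this model. They derived a limit law with $t,s,m$ fixed and $n\to\infty$. Their simulations, however, have $ts=9000$ and $n\le1000$, and their forecasting study uses sea surface temperatures as predictors. We ask what the estimator does when the dimension is large and the design is arbitrary.

One body of work gives error rates for related fusion penalties, including convex biclustering [2], [3] and total variation [4], [5]. For a fixed design, the loss of a convex estimator also concentrates around a quantity defined through Gaussian suprema [6], [7], which is rarely explicit. A second body of work gives exact asymptotics for random designs, first Gaussian [8] and recently in greater generality [9]–[11]. There, the result closest to ours is in [9]. Under further assumptions, it replaces a smooth, strongly convex penalty by a quadratic one when computing two limiting moments of a test score. Explicit large-block limits are also known for thresholding of disjoint blocks [12].

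Our starting point is the classical fact that a sum of norms is a minimum of quadratic penalties [13], [14]. It represents GGFL as a Laplacian estimator whose weights depend on the noise in an intractable way. We prove that these weights can be frozen. There are nonrandom weights $\eta^\dagger$ whose Laplacian estimator $\theta_{\eta^\dagger}$ satisfies

$$\mathbb P\big(\|X(\hat\theta-\theta_{\eta^\dagger})\|^2>\sigma^2x\big)\le\mathbb P(\chi^2_M>x)\qquad\text{for all }x\ge0. \tag{1}$$

For the lasso, $M$ is the dimension and (1) says little. GGFL has few, large, overlapping groups: on a graph of bounded degree it has $ts$ coefficients but only $M=O(t+s)$ norms. The phenomenon resembles the reduction of many-component spin systems to the spherical model [15], [16], although (1) needs no limit or symmetry.

This paper makes three contributions.

- We prove (1) for the full MultiGGFL estimator and show that it is sharp. We also give weights that solve a convex program, and a bound in terms of the number of fitted change points and cut edges (Theorem 2).
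- For a pure sum of norms, we derive two-sided formulas for the risk, the distribution of the fit and out-of-sample predictions, for arbitrary designs (Corollary 1 and Theorem 3).
- For denoising on the lattice of [1], we give a necessary and sufficient condition for consistency (Theorem 4). At a moving front on the periodic lattice of side $N$, the optimally tuned risk is asymptotic to $(4\sqrt3/(9\pi))^{1/4}N^{9/4}$ (Theorem 5). This is polynomially worse than entrywise fusion.

Section 2 introduces the two estimators, and Section 3 proves their equivalence. Section 4 derives the risk formulas, Section 5 treats the lattice, and Section 6 discusses limitations.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The standard normal density is $\varphi$, and $a\sim b$ means $a/b\to1$. We set $0/0=0$ and $c/0=\infty$ for $c>0$.

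## 2 Model Formulation

We first write both estimators of [1] in a common form and then introduce their quadratic counterparts.

### 2.1 GGFL and MultiGGFL as Sums of Norms

Stack the coefficients into $\theta\in\mathbb R^d$, $d=tsm$, and the responses into $y\in\mathbb R^{nm}$. Let $X$ be the corresponding design matrix. We study a measurable minimizer $\hat\theta$ of

$$F(\theta)=\tfrac12\|y-X\theta\|^2+\Omega(\theta)+\Psi(\theta),\qquad \Omega(\theta)=\sum_{a=1}^M\|A_a\theta\|, \tag{2}$$

where the $A_a$ are arbitrary matrices and $\Psi$ is any seminorm. After factoring out a subspace, we may assume that $X$, the $A_a$ and $\Psi$ vanish together only at $\theta=0$.

MultiGGFL with $p=q=2$, the choice made in the experiments of [1], has this form. For a spatial graph with edges $\mathcal E$ and weights $w_{jj'}$, the vectors $A_a\theta$ are

$$\lambda_t\big(\Theta^{(r)}_{i\cdot}-\Theta^{(r)}_{(i+1)\cdot}\big)\quad\text{and}\quad\lambda_gw_{jj'}\big(\Theta^{(r)}_{\cdot j}-\Theta^{(r)}_{\cdot j'}\big),\qquad i\in[t-1],\ (j,j')\in\mathcal E,\ r\in[m].$$

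The seminorm is $\Psi=\lambda_1\|\Theta\|_1+\lambda_2\sum_{i,j}\|\Theta_{[ij]}\|$, where $\Theta_{[ij]}$ collects entry $(i,j)$ across tasks. Thus $M=m(t-1+|\mathcal E|)$. GGFL is the case $m=1$, $\lambda_2=0$.

The cross-task norms may also be moved into $\Omega$, which adds $ts$ to $M$. On graphs of bounded degree we then still have $M=o(d)$ as $t,s,m\to\infty$.

### 2.2 The Laplacian Estimator

For $\eta\in[0,\infty)^M$, define

$$h(\theta,\eta)=\frac12\sum_{a=1}^M\Big(\frac{\|A_a\theta\|^2}{\eta_a}+\eta_a\Big)+\Psi(\theta), \tag{3}$$

and put $h=\infty$ for other $\eta$. This function is closed and jointly convex. Its minimum over $\eta$ is $\Omega(\theta)+\Psi(\theta)$, attained at $\eta_a=\|A_a\theta\|$. Set

$$\Phi(\eta,y)=\min_\theta\big\{\tfrac12\|y-X\theta\|^2+h(\theta,\eta)\big\},\quad V(y)=\min_\eta\Phi(\eta,y),\quad D(\eta,y)=2\big(\Phi(\eta,y)-V(y)\big). \tag{4}$$

The *Laplacian estimator* $\theta_\eta$ is a minimizer in the definition of $\Phi$. Its quadratic penalty has matrix $L_\eta=\sum_{\eta_a>0}A_a^\top A_a/\eta_a$, and a weight $\eta_a=0$ imposes $A_a\theta=0$. For GGFL,

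$$L_\eta=I_s\otimes L_{\rm time}+L_{\rm space}\otimes I_t$$

is the Laplacian of a reweighted space-time graph.

Since $V=\min F$ and $F$ is strongly convex in $X\theta$,

$$\|X(\hat\theta-\theta_\eta)\|^2\le2\big(F(\theta_\eta)-F(\hat\theta)\big)\le D(\eta,y). \tag{5}$$

A bound on $D$ therefore controls both the fits and the objective values.

## 3 Equivalence Analysis

The design is fixed and arbitrary. Our only assumption concerns the noise.

**Assumption 1.** We have $y=\mu+\varepsilon$ with $\mu$ nonrandom and $\mathbb E\varepsilon=0$. Moreover, $\varepsilon=T(z)$ for a finite-dimensional standard Gaussian vector $z$ and a $\sigma$-Lipschitz map $T$.

Write $\Gamma$ for the covariance of $\varepsilon$. The assumption covers all Gaussian noise with $\Gamma\preceq\sigma^2I$, so correlation across samples and tasks is allowed. The mean $\mu$ need not lie in the range of $X$.

### 3.1 A Finite-Sample Wilks Inequality

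In this subsection, $h:\mathbb R^d\times\mathbb R^M\to[0,\infty]$ is *any* closed proper convex function such that $\|X\theta\|+h(\theta,\eta)$ has bounded sublevel sets. The function (3) is an example. The minima in (4) are then attained, and $\Phi(\cdot,y)$ is lower semicontinuous. Call $\eta$ admissible if $h(\cdot,\eta)\not\equiv\infty$, and let $(\hat\theta,\hat\eta)$ be a joint minimizer.

**Lemma 1.** *Let $\eta,\eta'$ be admissible.*

*(i) We have $\nabla_y\Phi(\eta,y)=y-X\theta_\eta$ and $\nabla V(y)=y-X\hat\theta$. The map $y\mapsto X(\theta_\eta-\theta_{\eta'})$ is 1-Lipschitz.*

*(ii) For $\tau\in[0,1]$,*

$$\Phi((1-\tau)\eta'+\tau\eta,y)\le(1-\tau)\Phi(\eta',y)+\tau\Phi(\eta,y)-\tfrac{\tau(1-\tau)}2\|X(\theta_\eta-\theta_{\eta'})\|^2 .$$

*(iii) The function $y\mapsto\sqrt{D(\eta,y)}$ is 1-Lipschitz.*

*Proof.* The function $v\mapsto\min\{h(\theta,\eta):X\theta=v\}$ is closed, proper and convex. Its Moreau envelope is $\Phi(\eta,\cdot)$ and its proximal map is $X\theta_\eta$. The same holds for $V$ and $X\hat\theta$ after minimizing over $\eta$. This gives the gradients. The reflections $2X\theta_\eta-y$ and $2X\theta_{\eta'}-y$ are nonexpansive, hence so is half their difference. This proves (i).

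For (ii), evaluate the objective at $(1-\tau)\theta_{\eta'}+\tau\theta_\eta$.

Taking $\eta'=\hat\eta$ and $\tau\downarrow0$ in (ii) gives $\|X(\theta_\eta-\hat\theta)\|^2\le D(\eta,y)$. By (i), $\|\nabla_yD\|\le2\sqrt D$. Thus $\sqrt{D+c}$ is 1-Lipschitz for every $c>0$, and (iii) follows. ∎

We use the following theorem of Gromov [17], in the form of [18, Theorem 1.1].

**Waist theorem.** *Let $z$ be standard Gaussian in $\mathbb R^\nu$, and let $f:\mathbb R^\nu\to\mathbb R^M$ be continuous, with $1\le M\le\nu$. Some fiber $\mathcal L$ of $f$ satisfies $\mathbb P(\operatorname{dist}(z,\mathcal L)\le r)\ge\mathbb P(\chi^2_M\le r^2)$ for all $r>0$.*

**Theorem 1.** *Under Assumption 1, there is a nonrandom admissible $\eta^\dagger$ such that*

$$\mathbb P\big(D(\eta^\dagger,y)>\sigma^2x\big)\le\mathbb P(\chi^2_M>x)\qquad\text{for all }x\ge0.$$

*Proof.* For $\kappa\in(0,1]$, replace $h$ by $h+\frac\kappa2\|\eta\|^2$, and mark the resulting objects with a subscript $\kappa$. The pair $(X\hat\theta_\kappa,\sqrt\kappa\,\hat\eta_\kappa)$ is a proximal map evaluated at $(y,0)$. Hence $\hat\eta_\kappa(y)$ is unique and continuous in $y$.

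Adding unused coordinates to $z$ if necessary, apply the waist theorem to $z\mapsto\hat\eta_\kappa(\mu+T(z))$. Let $\mathcal L$ be the resulting fiber and $\eta_\kappa$ the value of the map on it. The function

$$z\mapsto D_\kappa\big(\eta_\kappa,\mu+T(z)\big)^{1/2}$$

vanishes on $\mathcal L$ and is $\sigma$-Lipschitz by Lemma 1(iii). It is therefore at most $\sigma\operatorname{dist}(z,\mathcal L)$, so

$$\mathbb P\big(D_\kappa(\eta_\kappa,y)>\sigma^2x\big)\le\mathbb P(\chi^2_M>x). \tag{6}$$

It remains to let $\kappa\to0$. Choose $x_0$ and $R$ with $\mathbb P(\chi^2_M>x_0)<\frac12$ and $\mathbb P(\|y\|>R)<\frac12$. By (6), for each $\kappa$ some $y_\kappa$ with $\|y_\kappa\|\le R$ satisfies

$$\Phi(\eta_\kappa,y_\kappa)\le V_\kappa(y_\kappa)+\tfrac12\sigma^2x_0\le\max_{\|v\|\le R}V_1(v)+\tfrac12\sigma^2x_0 .$$

Since the sublevel sets are bounded, so are the $\eta_\kappa$. Let $\eta^\dagger$ be their limit along a sequence $\kappa\to0$. For every $y$ we have $V_\kappa(y)\to V(y)$, and lower semicontinuity gives $D(\eta^\dagger,y)\le\liminf D_\kappa(\eta_\kappa,y)$. Fatou's lemma and (6) give the stated bound, which also forces $\eta^\dagger$ to be admissible. ∎

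**Remark 1.** The quantity $D(\eta,y)/\sigma^2$ is a penalized likelihood ratio statistic for $\eta$, with nuisance parameter $\theta$. Approximations to such statistics appear in [19], [20]. At the *true* parameter, chi-squared domination can fail even under positivity constraints; this is the refutation of the Burrus conjecture in [21]. Theorem 1 restores domination at a suitable nonrandom value, whatever the dimension of the nuisance parameter.

### 3.2 Equivalence for MultiGGFL

Return to the function (3). Let $\bar\eta$ solve the convex program

$$\min_{\eta\ge0}\ \mathbb E\,\Phi(\eta,y). \tag{7}$$

The objective is finite, lower semicontinuous and at least $\frac12\sum_a\eta_a$, so a solution exists. Define the observable quantities

$$\hat K=\#\{a:A_a\hat\theta\ne0\},\qquad \hat M=12\hat K\log\big[(M+1)(2+\Omega(\hat\theta)/\sigma^2)\big].$$

For GGFL, $\hat K$ is the number of fitted change points plus the number of cut edges.

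**Theorem 2.** *Under Assumption 1, the following hold for all $X$, $\mu$, $A_1,\dots,A_M$ and $\Psi$.*

*(a) For some nonrandom $\eta^\dagger\ge0$, the variable $D(\eta^\dagger,y)$ is stochastically dominated by $\sigma^2\chi^2_M$. In particular, (1) holds.*

*(b) We have $\mathbb E D(\bar\eta,y)\le\sigma^2M$. For $x\ge0$,*

$$\mathbb P\big(D(\bar\eta,y)>\sigma^2(\sqrt M+x)^2\big)\le e^{-x^2/2}.$$

*(c) For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$D(\bar\eta,y)\le\sigma^2\big(\hat M+6+6\log(1/\delta)\big).$$

*Consequently,*

$$\mathbb E\|X(\hat\theta-\theta_{\bar\eta})\|^2\le\sigma^2M_*,\qquad M_*:=\min\{M,\ 12+\mathbb E\hat M\}. \tag{8}$$

*Proof.* Part (a) is Theorem 1 together with (5). Optimality of $\bar\eta$ gives $\mathbb ED(\bar\eta,y)\le\mathbb ED(\eta^\dagger,y)\le\sigma^2M$. Lemma 1(iii) and Gaussian concentration give the rest of (b).

For (c), rescale so that $\sigma=1$. We use two Gaussian inequalities. If $f$ is locally Lipschitz and integrable, and $g$ is 1-Lipschitz, then

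$$\mathbb Ee^{f(z)-\mathbb Ef(z)}\le\mathbb Ee^{\|\nabla f(z)\|^2},\qquad \mathbb Ee^{cg(z)^2}\le\exp\Big(\frac{c\,\mathbb Eg(z)^2}{1-2c}\Big)\quad(0\le c<\tfrac12). \tag{9}$$

The first is [22, Theorem 2.1], and the second is from [23].

Fix $\eta\ge0$, and put $\Delta_\eta=\Phi(\eta,y)-\Phi(\bar\eta,y)$ and $g=\|X(\theta_\eta-\theta_{\bar\eta})\|$. Take expectations in Lemma 1(ii) with $\eta'=\bar\eta$, use the optimality of $\bar\eta$, and let $\tau\downarrow0$. This gives $\mathbb E\Delta_\eta\ge\frac12\mathbb Eg^2$. By Lemma 1(i), $g$ is 1-Lipschitz in $z$ and $\|\nabla_z\Delta_\eta\|\le g$. Thus (9), with $f=-\Delta_\eta/3$ and $c=1/9$, yields

$$\mathbb Ee^{-\Delta_\eta/3}\le\exp\big(-\tfrac16\mathbb Eg^2+\tfrac17\mathbb Eg^2\big)\le1 .$$

Let $\pi$ be the product distribution on $\{0,1,\dots\}^M$ whose coordinates equal $0$ with probability $M/(M+1)$, and equal $j\ge1$ with probability $1/((M+1)j(j+1))$. Apply Markov's inequality to $\sum_\zeta\pi(\zeta)e^{-\Delta_\zeta/3}$. With probability at least $1-\delta$,

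$$-\Delta_\zeta\le3\log\frac1{\delta\,\pi(\zeta)}\qquad\text{for all }\zeta .$$

Choose $\zeta_a=\lceil\|A_a\hat\theta\|\rceil$. Evaluating (3) at $(\hat\theta,\zeta)$ shows that $D(\zeta,y)\le\hat K$. Also,

$$\log\frac1{\pi(\zeta)}\le1+\hat K\log(M+1)+2\hat K\log(2+\Omega(\hat\theta)).$$

Since $D(\bar\eta,y)=D(\zeta,y)-2\Delta_\zeta$ and $6\log(M+1)\ge1$, part (c) follows. Integrating its tail and using (b) and (5) gives (8). ∎

**Remark 2 (Sharpness).** The law $\chi^2_M$ in (1) cannot be improved. Take $X=I$, $\Psi=0$ and standard Gaussian noise. Let $A_a\theta=\lambda\theta_a$, where the $\theta_a$ are disjoint blocks of any fixed size, as in the cross-task penalty. Let $\|\mu_a\|=\lambda+\sqrt\lambda$ and $\lambda\to\infty$.

Any Laplacian estimator multiplies $y_a$ by a nonrandom $c_a\in[0,1]$. With probability tending to one, its distance from $\hat\theta$ on block $a$ is

$$\Big|(1-c_a)\big(\|y_a\|-\|\mu_a\|\big)+\sqrt\lambda-c_a\|\mu_a\|\Big|.$$

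This stays bounded in probability only if $c_a\to0$. The variables $\|y_a\|-\|\mu_a\|$ are independent and asymptotically standard normal. So every finite limit law of the total squared distance is a central or noncentral $\chi^2_M$.

**Remark 3 (Other norms).** For $1<p<\infty$,

$$\|x\|_p=\min_{\eta\ge0}\big\{\|x\|_p^p/(p\eta^{p-1})+(1-1/p)\eta\big\},$$

and the expression in braces is jointly convex. Parts (a) and (b) therefore hold for all finite exponents $p,q>1$ in [1], with weighted sums of entrywise powers in place of the quadratic penalty.

## 4 Exact Risk for Arbitrary Designs

In this section $\Psi=0$. This covers MultiGGFL with $\lambda_1=0$. It also covers $\lambda_1>0$ if the $\ell_1$ terms are included in $\Omega$, in which case $\hat K$ counts nonzero entries too.

The Laplacian estimator is now linear:

$$X\theta_\eta=S_\eta y,\qquad S_\eta=X(X^\top X+L_\eta)^{-1}X^\top .$$

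Here the inverse is that of the compression to $\{\theta:A_a\theta=0\text{ whenever }\eta_a=0\}$. Since $2\Phi(\eta,y)=y^\top(I-S_\eta)y+\sum_a\eta_a$, program (7) becomes

$$\min_{\eta\ge0}\ \operatorname{tr}\big[(I-S_\eta)(\mu\mu^\top+\Gamma)\big]+\sum_a\eta_a . \tag{10}$$

This is an explicit convex program in $M$ variables. Write $\bar S=S_{\bar\eta}$, and denote the risk of a linear smoother by

$$\mathcal R(S)=\|(I-S)\mu\|^2+\operatorname{tr}(S\Gamma S).$$

### 4.1 In-Sample Risk and Distribution

**Corollary 1.** *Let $\Psi=0$ and let Assumption 1 hold.*

*(a) The risk satisfies*

$$\Big|\,\|X\hat\theta-\mu\|_{L^2}-\mathcal R(\bar S)^{1/2}\Big|\le\sigma\sqrt{M_*}.$$

*(b) For Gaussian noise, the law of $X\hat\theta$ is within 2-Wasserstein distance $\sigma\sqrt{M_*}$ of $\mathcal N(\bar S\mu,\bar S\Gamma\bar S)$.*

*(c) For each $\epsilon>0$, there is a subspace of codimension at most $M_*/\epsilon^2$ whose unit vectors $v$ all satisfy $\|\langle v,X\hat\theta-\bar Sy\rangle\|_{L^2}\le\epsilon\sigma$.*

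*(d) For nonrandom $w\in(0,\infty)^M$, let $\hat\theta^w$ use the penalty $\sum_aw_a\|A_a\theta\|$. Then*

$$\Big|\inf_w\|X\hat\theta^w-\mu\|_{L^2}-\inf_\eta\mathcal R(S_\eta)^{1/2}\Big|\le\sigma\sqrt M .$$

*Proof.* Parts (a) and (b) follow directly from (8). The second moment matrix of $X\hat\theta-\bar Sy$ has trace at most $\sigma^2M_*$. It thus has at most $M_*/\epsilon^2$ eigenvalues above $\epsilon^2\sigma^2$, which gives (c).

Reweighting does not change the family $\{S_\eta\}$, so (a) gives one inequality in (d). For the other, it suffices to consider $\eta>0$. Indeed, $\Phi(\eta+\kappa\mathbf 1,y)\to\Phi(\eta,y)$ as $\kappa\downarrow0$, and so $S_{\eta+\kappa\mathbf1}\to S_\eta$.

Set $w_a=\|A_a\theta_\eta\|_{L^2}/\eta_a$ if this is positive, and $w_a=1$ otherwise. Minimizing first over the weights turns program (7) for the reweighted penalty into

$$\min_\theta\ \tfrac12\|y-X\theta\|_{L^2}^2+\sum_aw_a\|A_a\theta\|_{L^2},$$

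where $\theta$ ranges over square-integrable random vectors. The normal equations $X^\top(y-X\theta_\eta)=L_\eta\theta_\eta$ show that $\theta_\eta$ satisfies its optimality condition. Hence (a) applies to $\hat\theta^w$ with the linear fit $S_\eta y$. ∎

Part (a) determines the risk up to a factor $1+o(1)$ whenever $\mathcal R(\bar S)/(\sigma^2M_*)\to\infty$. Parts (b) and (c) are a high-dimensional counterpart of the limit law in [1]. Part (d) identifies what an ideal choice of edge weights can achieve.

### 4.2 Out-of-Sample Prediction

Let $m=1$, and let $\hat y_k^-$ be the prediction at $X_k$ from a minimizer of (2) fitted without observation $k$. When $\bar S_{kk}<1$, define

$$\bar y_k^-=\frac{\sum_{l\ne k}\bar S_{kl}\,y_l}{1-\bar S_{kk}} .$$

**Theorem 3.** *Let $\Psi=0$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. For every design and all $\epsilon,\gamma,b>0$,*

$$\frac1n\sum_{k:\ \bar S_{kk}\le1-\gamma}\mathbb P\big(|\hat y_k^--\bar y_k^-|>\epsilon\sigma,\ |\bar y_k^--\mu_k|\le b\sigma\big)\le\frac{3M_*}{n\,\gamma^2\epsilon^3\varphi(b+\epsilon)} .$$

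*Proof.* Take $\sigma=1$ and fix all responses except $y_k=x$. Let $r(x)$ and $\bar r(x)$ be the $k$-th coordinates of $y-X\hat\theta$ and $y-\bar Sy$. Then

$$\bar r(x)=(1-\bar S_{kk})(x-\bar y_k^-).$$

The function $r$ is nondecreasing, being a partial derivative of the convex function $V$. It vanishes at $x=\hat y_k^-$, because the leave-one-out solution then minimizes the full objective. This is the leave-one-out argument of [24].

Suppose that $\hat y_k^->\bar y_k^-+\epsilon$ and $|\bar y_k^--\mu_k|\le b$. On $[\bar y_k^-,\bar y_k^-+\epsilon]$ we have $r\le0$ and $\bar r(x)\ge\gamma(x-\bar y_k^-)$. The density of $y_k$ there is at least $\varphi(b+\epsilon)$. Therefore

$$\mathbb E\big[(r(y_k)-\bar r(y_k))^2\,\big|\,(y_l)_{l\ne k}\big]\ge\tfrac13\gamma^2\epsilon^3\varphi(b+\epsilon).$$

The case $\hat y_k^-<\bar y_k^--\epsilon$ is symmetric. Take expectations, sum over $k$, and apply (8). ∎

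Now let the pairs $(X_k,\mu_k)$ be i.i.d. from any distribution and independent of the noise. Then $y_k-\hat y_k^-$ has exactly the law of a test residual after training on $n-1$ samples.

Suppose that $M=o(n)$. Suppose also that, for a uniformly random $k$, both $(1-\bar S_{kk})^{-1}$ and $(\bar y_k^--\mu_k)/\sigma$ are bounded in probability. Theorem 3, applied conditionally on the pairs, gives $(\hat y_k^--\bar y_k^-)/\sigma\to0$ in probability. Thus, up to $o_{\mathbb P}(\sigma)$, the test residual follows the mixture, over $k$ and the pairs, of

$$\mathcal N\left(\frac{[(I-\bar S)\mu]_k}{1-\bar S_{kk}},\ \frac{\sigma^2[(I-\bar S)^2]_{kk}}{(1-\bar S_{kk})^2}\right).$$

This allows $t+s\ll n\ll ts$ on graphs of bounded degree. It uses no moment or concentration assumption on the predictors.

## 5 Consistency Analysis on the Lattice

We now solve (10) for the four-neighbor $N\times N$ grid with unit weights, so that $s=N^2$. Throughout, $m=1$, $\lambda_1=\lambda_2=0$, $X=I$, and $y=\theta^*+\varepsilon$ with standard Gaussian noise. The *periodic* lattice has wrap-around edges in time and space. Parametrize

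$$\lambda_t=\alpha_t\sqrt s,\qquad\lambda_g=\alpha_g\sqrt t .$$

Let $\ell(\xi)=2-2\cos\xi$, and let $\operatorname{av}$ denote the average over $\omega\in[-\pi,\pi]^3$. For $u\in[0,\infty)^2$, put

$$\Lambda_u(\omega)=\frac{\ell(\omega_1)}{u_1}+\frac{\ell(\omega_2)+\ell(\omega_3)}{u_2},\qquad \Lambda=\Lambda_{(1,1)} .$$

The constant $G=\operatorname{av}(1/\Lambda)=0.2527\ldots$ is the Green function of $\mathbb Z^3$ at the origin, evaluated by Watson [25]. Define $\alpha_c=\sqrt{G/3}=0.2902\ldots$

### 5.1 The Consistency Threshold

**Theorem 4.** *Fix $\alpha_t,\alpha_g>0$ and let $t,N\to\infty$, with free or periodic boundary. Suppose that $\Omega(\theta^*)=o(ts)$. The function*

$$J(u)=\alpha_t^2u_1+2\alpha_g^2u_2-\operatorname{av}\big[(1+\Lambda_u)^{-1}\big]$$

*has a unique minimizer $\bar u$ on $[0,\infty)^2$, and*

$$\frac1{ts}\mathbb E\|\hat\theta-\theta^*\|^2\to\operatorname{av}\big[(1+\Lambda_{\bar u})^{-2}\big].$$

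*The limit is zero if and only if*

$$\operatorname{av}(1/\Lambda_u)\le\alpha_t^2u_1+2\alpha_g^2u_2\qquad\text{for all }u\in(0,\infty)^2. \tag{11}$$

*When $\alpha_t=\alpha_g=\alpha$, this condition is $\alpha\ge\alpha_c$.*

By Cauchy–Schwarz, the assumption on $\theta^*$ holds whenever its mean squared difference across lattice edges tends to zero.

*Proof.* We first reduce to the zero signal on the periodic lattice. Let $\Omega^\circ$ be the periodic penalty. The wrap-around terms satisfy $0\le\Omega^\circ(v)-\Omega(v)\le\beta\|v\|$, with

$$\beta=\sqrt2\lambda_t+2\sqrt{2N}\lambda_g=o(\sqrt{ts}).$$

The error $v=\hat\theta-\theta^*$ minimizes $\frac12\|\varepsilon-\cdot\|^2+\Omega(\theta^*+\cdot)$. Let $v^\circ$ minimize $\frac12\|\varepsilon-\cdot\|^2+\Omega^\circ$, so that $\|v^\circ\|\le\|\varepsilon\|$. Adding the two strong convexity inequalities gives

$$\|v-v^\circ\|^2\le2\Omega(\theta^*)+\beta\big(\|\varepsilon\|+\|v-v^\circ\|\big).$$

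Hence $\mathbb E\|v-v^\circ\|^2=o(ts)$.

For the reduced problem, (10) is invariant under translations and under exchange of the spatial axes. Averaging a solution over these symmetries gives a solution with temporal weights $\lambda_t^2u_1$ and spatial weights $\lambda_g^2u_2$. The corresponding smoother has Fourier multiplier $(1+\Lambda_u)^{-1}$. After division by $ts$, the objective of (10) is $1+J(u)$, with a Riemann sum in place of the average. In particular, its minimizers stay bounded.

The multiplier lies in $[0,1]$. It is uniformly continuous for bounded $u$ and for $\omega$ away from the coordinate planes. So the Riemann sums of the multiplier and of its square converge locally uniformly in $u\in[0,\infty)^2$.

For $b_1,b_2>0$, the function $(1+b_1/u_1+b_2/u_2)^{-1}$ is strictly concave on the open quadrant. Thus $J$ is convex, and strictly convex there. On the boundary, $J(u)=\alpha_t^2u_1+2\alpha_g^2u_2$. It follows that $\bar u$ is unique, and is either zero or interior. The discrete minimizers converge to it. Since $M=t+2s=o(ts)$, Corollary 1(a) gives the stated limit.

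The limit vanishes exactly when $\bar u=0$, that is, when $J\ge0$. Since

$$J(cu)/c=\alpha_t^2u_1+2\alpha_g^2u_2-\operatorname{av}\big[(c+\Lambda_u)^{-1}\big],$$

letting $c\downarrow0$ shows that this is equivalent to (11).

Finally, $\operatorname{av}[(\sum_{i=1}^3\ell(\omega_i)/u_i)^{-1}]$ is concave, symmetric and homogeneous of degree one in $(u_1,u_2,u_3)$. It is therefore at most $G(u_1+u_2+u_3)/3$, with equality on the diagonal. For $\alpha_t=\alpha_g=\alpha$, condition (11) thus reads $3\alpha^2\ge G$. ∎

### 5.2 Exact Risk at a Moving Front

The next example uses the quantitative strength of (8), since its risk is far below the dimension. Take the periodic lattice with $t=N$ even, and let

$$\theta^*_{i,(j_1,j_2)}=\begin{cases}1,&(i+j_1+j_2)\bmod N<N/2,\\0,&\text{otherwise.}\end{cases}$$

This is a band that moves across the grid at constant speed. Write $R_N(\alpha_t,\alpha_g)=\mathbb E\|\hat\theta-\theta^*\|^2$.

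**Theorem 5.** *As $N\to\infty$,*

$$\inf_{\alpha_t,\alpha_g>0}R_N(\alpha_t,\alpha_g)\ \sim\ R_N(\alpha_c,\alpha_c)\ \sim\ \Big(\frac{4\sqrt3}{9\pi}\Big)^{1/4}N^{9/4}.$$

*For fixed $\alpha>\alpha_c$,*

$$R_N(\alpha,\alpha)\sim\Big(\frac94(\alpha^2-\alpha_c^2)\Big)^{1/3}N^{7/3}.$$

*For fixed $0<\alpha<\alpha_c$, the risk $R_N(\alpha,\alpha)$ is of order $N^3$.*

*Proof.* The last claim follows from Theorem 4. For the others, note that $M=N+2N^2=o(N^{9/4})$. By Corollary 1(a), it suffices to compute $\mathcal R(\bar S)$.

*Step 1: symmetry.* The signal is invariant under translations whose three coordinates sum to zero, and under exchange of the spatial axes. These maps act transitively on the temporal norms and on the spatial norms. We may therefore again take weights $\lambda_t^2u_1$ and $\lambda_g^2u_2$.

If $\alpha_t=\alpha_g$, consider (10) with a separate parameter $u_i$ for each of the three axes. The objective is convex and symmetric in these parameters. In this case we may also take $u_1=u_2$.

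*Step 2: Fourier sums.* Apart from $\omega=0$, the signal has frequencies $(\xi,\xi,\xi)$, where $\xi$ runs over the $N/2$ odd multiples of $2\pi/N$. Its squared orthonormal Fourier coefficient there is $4N/\ell(\xi)$. Define $H\in(0,\infty]$ by $3H^2=1/u_1+2/u_2$. The squared bias is

$$B(H)=36NH^4\sum_\xi\frac{\ell(\xi)}{(1+3H^2\ell(\xi))^2},$$

which increases with $H$ to $B(\infty)=N^3/4$.

The variance is convex and symmetric in the three conductances $1/u_i$. It is thus at least

$$U(H)=\sum_\omega(1+H^2\Lambda(\omega))^{-2},$$

with equality when $u_1=u_2$. The sum is over the $N^3$ lattice frequencies, and $U$ is decreasing.

If $\alpha_t=\alpha_g=\alpha$, the stationarity condition for (10) at $u_1=u_2=H^{-2}$ is

$$Z(H):=\frac1{N^3}\sum_\omega\frac{H^4\Lambda(\omega)}{(1+H^2\Lambda(\omega))^2}+\frac{12H^4}{N^2}\sum_\xi\frac1{(1+3H^2\ell(\xi))^2}=3\alpha^2. \tag{12}$$

The function $Z$ is increasing. By convexity, a root of (12) gives a minimizer.

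*Step 3: asymptotics.* Let $H\to\infty$ with $H\le\sqrt N$. In each frequency variable, the summands extend analytically to a strip of width proportional to $1/H$, where they are polynomially bounded in $N$. Replacing the sums by integrals therefore causes errors smaller than every power of $1/N$.

The one-dimensional integrals are

$$\frac1{2\pi}\int_{-\pi}^\pi\frac{\ell\,d\xi}{(1+c\ell)^2}=\frac2{(1+4c)^{3/2}},\qquad\frac1{2\pi}\int_{-\pi}^\pi\frac{d\xi}{(1+c\ell)^2}=\frac{1+2c}{(1+4c)^{3/2}}.$$

In three dimensions, substitute $\omega=x/H$ and use dominated convergence to get

$$\operatorname{av}\frac1{(1+H^2\Lambda)^2}\sim\frac1{2\pi^2H^3}\int_0^\infty\frac{\rho^2\,d\rho}{(1+\rho^2)^2}=\frac1{8\pi H^3},$$

$$G-\operatorname{av}\frac{H^4\Lambda}{(1+H^2\Lambda)^2}=\operatorname{av}\frac{1+2H^2\Lambda}{\Lambda(1+H^2\Lambda)^2}\sim\frac1{2\pi^2H}\int_0^\infty\frac{1+2\rho^2}{(1+\rho^2)^2}\,d\rho=\frac3{8\pi H}.$$

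Consequently,

$$B\sim\frac{\sqrt3}2N^2H,\qquad U\sim\frac{N^3}{8\pi H^3},\qquad Z=G-\frac{3+o(1)}{8\pi H}+\frac{\sqrt3+o(1)}2\,\frac{H^3}N .$$

*Step 4: solving for $H$.* If $\alpha>\alpha_c$, the root of (12) satisfies $H^3\sim2\sqrt3(\alpha^2-\alpha_c^2)N$. Then $U=O(N^2)$, and $B$ has the stated $N^{7/3}$ asymptotics.

If $\alpha=\alpha_c$, the root satisfies $H^4\sim\sqrt3N/(4\pi)$. Then $B+U\sim\frac2{\sqrt3}N^2H$, which gives the stated $N^{9/4}$ asymptotics.

This same $H$ asymptotically minimizes $\frac{\sqrt3}2N^2H+N^3/(8\pi H^3)$. Monotonicity of $B$ and $U$ excludes values of $H$ outside constant multiples of $N^{1/4}$. Every tuning has $\mathcal R(\bar S)\ge\inf_H(B+U)$, so the claim about the infimum follows. ∎

**Remark 4 (Comparison with entrywise fusion).** With $p=q=1$ and $\lambda_t=\lambda_g=\lambda$, GGFL is total variation denoising on the same lattice. Each column of the pseudoinverse of the incidence matrix has squared norm $(3N^3)^{-1}\sum_{\omega\ne0}1/\Lambda(\omega)=O(1)$, and $\theta^*$ has total variation $6N^2$. For $\lambda=C\sqrt{\log N}$ with $C$ large enough, the oracle inequality of [4] bounds the squared error by $O_{\mathbb P}(1+\lambda\,\mathrm{TV}(\theta^*))=O_{\mathbb P}(N^2\sqrt{\log N})$.

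Thus, at this front, the Euclidean version loses a factor of order at least $N^{1/4}/\sqrt{\log N}$ under every tuning. It also attains its own best risk on the boundary of the consistency region.

## 6 Conclusion

Freezing the quadratic weights of a penalty with $M$ Euclidean norms changes the fit by at most $M$ chi-squared degrees of freedom. For GGFL and MultiGGFL, this reduces a nonsmooth estimator with overlapping groups to a Laplacian estimator on a nonrandom graph. The reduction gives risk and distributional formulas for arbitrary designs, and exact constants on the lattice.

The results have three limitations. The weights depend on the unknown mean, so they describe the estimator and do not provide a substitute for it. The risk formula is exact to first order only when the risk dominates $\sigma^2M_*$. Finally, we do not know whether the logarithm in Theorem 2(c) can be removed.
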